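# The Exact Rank Threshold for Global Optimality in Graph-Regularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph-regularized matrix completion is usually solved by running a local method on two factors with $k$ columns. We determine how large $k$ must be for every second-order critical point to solve the underlying convex problem. Consider fully observed matrices of rank $r$ and graph penalties with condition numbers $\kappa_{\rm r}$ and $\kappa_{\rm c}$. The worst-case threshold is an explicit integer, given by elliptic integrals and asymptotic to $r\log\kappa_{\rm r}\log\kappa_{\rm c}/(2\pi^2)$. Apart from boundary values of the condition numbers, the same threshold holds for randomly sampled noisy entries. With $k$ of order $r\log^2(\kappa_{\rm r}\kappa_{\rm c})$, the number of entries required depends on an effective dimension of the graphs and can be far below the number of rows. Below the threshold, we construct spurious local minimizers, some of which miss almost the whole matrix.

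**Keywords:** matrix completion; graph information; optimization landscape; Sylvester equation; Zolotarev numbers

**MSC:** 15A83, 90C26, 15A24, 41A20

## 1 Introduction

Matrix completion with graph information estimates an $m\times n$ matrix from observations $Y_{ij}$, $(i,j)\in\Omega$, with the help of two graphs that indicate which rows and which columns should look alike. The standard model, due to Rao et al. [21], is

$$
\min_{(G,H)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}}\ \frac12\|P_\Omega(GH^T-Y)\|_F^2+\frac\alpha2\Big(\operatorname{Tr}(G^T\Theta_{\rm r}G)+\operatorname{Tr}(H^T\Theta_{\rm c}H)\Big). \tag{1}
$$

Here $P_\Omega$ sets the entries outside $\Omega$ to zero, $\alpha>0$, $\Theta_{\rm r}=I+L_{\rm r}$ and $\Theta_{\rm c}=I+L_{\rm c}$, where $L_{\rm r},L_{\rm c}$ are weighted graph Laplacians. Problem (1) is a factorized form of the convex problem

$$
\min_{X\in\mathbb R^{m\times n}}\ \frac12\|P_\Omega(X-Y)\|_F^2+\alpha\|\Theta_{\rm r}^{1/2}X\Theta_{\rm c}^{1/2}\|_* . \tag{2}
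$$

Dong, Absil and Gallivan [7] designed Riemannian gradient methods for (1) and proved a rate of convergence to stationarity. For evidence that local methods find good solutions, they referred to results on models without graphs. This leaves a basic question: for which $k$ does local optimization of (1) solve (2)?

Without graphs, and with a fully observed matrix of rank $r$, the answer is $k\ge r$. We show that this fails with graphs, where a rank-one matrix can give a solution of arbitrarily large rank. The correct threshold is as follows. Let $K(t)=\int_0^{\pi/2}(1-t^2\sin^2\phi)^{-1/2}d\phi$, and set

$$
\omega(\kappa)=\frac{K(\sqrt{1-1/\kappa})}{K(1/\sqrt\kappa)},\qquad
J(\kappa_{\rm r},\kappa_{\rm c})=\max\Big\{1,\Big\lceil\frac{\omega(\kappa_{\rm r})\,\omega(\kappa_{\rm c})}2\Big\rceil\Big\},\qquad
k^\star=r\,J(\kappa_{\rm r},\kappa_{\rm c}), \tag{3}
$$

where $\kappa_{\rm r},\kappa_{\rm c}$ bound the condition numbers of $\Theta_{\rm r},\Theta_{\rm c}$. The function $\omega$ is continuous and strictly increasing, with $\omega(1)=0$ and $\omega(\kappa)=\pi^{-1}\log(16\kappa)+o(1)$ as $\kappa\to\infty$. For $\kappa_{\rm r}=\kappa_{\rm c}=10^2,10^4,10^6$, the threshold is $3r,8r,14r$ respectively.

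We prove the following.

- **Full observation.** If $\operatorname{rank}Y\le r$ and $k\ge k^\star$, every second-order critical point of (1) solves (2). For every $r,\kappa_{\rm r},\kappa_{\rm c}$, there is an instance on which this fails for all $k<k^\star$ (Theorems 4.5 and 6.2).
- **Sampled and noisy entries.** The same threshold holds under random sampling, unless $\omega(\kappa_{\rm r})\omega(\kappa_{\rm c})/2$ is a positive integer, in which case our bounds differ by $r$. With $k$ of order $r\log^2(\kappa_{\rm r}\kappa_{\rm c})$ and a fixed relative regularization level, $O(d\log(m+n))$ entries suffice, where $d$ is an effective dimension of the graphs (Theorem 5.3 and Proposition 6.3).
- **Algorithms.** In these cases, Riemannian gradient descent with either metric of [7] and a small constant stepsize converges to a global minimizer from almost every initial point (Corollary 5.4).
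- **Spurious minimizers.** For large condition numbers, non-global local minimizers exist up to $k=(1-1/r-o(1))k^\star$. At a constant fraction of this rank, a local minimizer can have relative error near one while the global minimizers have relative error near zero (Theorem 6.4).

The positive results hold for arbitrary graphs and for the objective (1) as written, with no added incoherence or balancing penalty.

## 2 Related Work and Discussions

**Matrix completion models with graphs.** Rao et al. [21] bounded the statistical error of a convex formulation. Koltchinskii and Rangel [13] obtained minimax rates for smooth low-rank kernels on graphs, using other estimators. Wang et al. [24] proved linear convergence, from a suitable initialization, of a projected method with a different graph regularization. Loucheur, Absil and Journée [16] recently proposed a variable projection method. To our knowledge, no earlier work determines when the second-order critical points of (1) are globally optimal for general graphs.

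**Landscapes of factorized problems.** The link between global minimizers of the factorized and convex problems is classical; see [10]. The landscape results for matrix completion in [8, 6] add a penalty on large rows of the factors.

In the variable $\Theta_{\rm r}^{1/2}X\Theta_{\rm c}^{1/2}$, the fully observed problem (2) is a nuclear-norm problem whose loss has condition number up to $\kappa=\kappa_{\rm r}\kappa_{\rm c}$. Li, Zhu and Tang [15] treat such problems when $\kappa$ is close to one. Over positive semidefinite matrices, Zhang [25] showed that a rank parameter about $(\kappa-1)^2/4$ times the rank of the solution suffices, and that general losses require it. Ouyang, Pong and Yue [19] and McRae and Zhang [17] give sharp conditions of this type for nuclear-norm regularization. For (1), our results replace polynomial dependence on the conditioning by a product of logarithms. They also bound the rank of the convex solution instead of assuming a bound on it.

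**Origin of the tools.** The optimality of rank-deficient second-order critical points goes back to [5, 11]; see also [9]. Boumal, Voroninski and Bandeira [4] used the strategy of showing that all critical points are rank deficient.

Sylvester equations appear in [21, 7] as the subproblems of alternating minimization. We use them to bound ranks, through the singular value estimates of Penzl [20] and Beckermann and Townsend [2]. The condition $J=1$ is equivalent to $(\sqrt{\kappa_{\rm r}}-1)(\sqrt{\kappa_{\rm c}}-1)\le2$, which is familiar from the theory of Jordan products [22].

Section 5 uses the discrete maximum principle and the IMS localization identity. It controls sampled products by a norm of the sampling mask, as in [3, 6].

## 3 Notation, definitions and problem statement

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A graph Laplacian is $L=\operatorname{diag}(W\mathbf 1)-W$, with $W$ symmetric and entrywise nonnegative. The spectra of $\Theta_{\rm r}$ and $\Theta_{\rm c}$ lie in $[1,\kappa_{\rm r}]$ and $[1,\kappa_{\rm c}]$. Throughout, $r\ge1$.

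Let $\rho\in(0,1]$ be the sampling rate, with $\rho=1$ for full observation. Set

$$
A=\frac\alpha\rho\Theta_{\rm r},\qquad B=\frac\alpha\rho\Theta_{\rm c},\qquad \|X\|_{A,B}=\|A^{1/2}XB^{1/2}\|_*,\qquad \widetilde T=A^{-1/2}TB^{-1/2}.
$$

Then $|\langle T,X\rangle|\le\|\widetilde T\|\,\|X\|_{A,B}$.

**Problem statement.** Divided by $\rho$, the objectives of (1) and (2) are

$$
\begin{aligned}
f(G,H)&=\tfrac1{2\rho}\|P_\Omega(GH^T-Y)\|_F^2+\tfrac12\operatorname{Tr}(G^TAG)+\tfrac12\operatorname{Tr}(H^TBH),\\
\Phi(X)&=\tfrac1{2\rho}\|P_\Omega(X-Y)\|_F^2+\|X\|_{A,B}.
\end{aligned}
$$

The variational formula for the nuclear norm gives $f(G,H)\ge\Phi(GH^T)$. Every matrix of rank at most $k$ has a factorization attaining equality. With $X=GH^T$ and residual $R=\rho^{-1}P_\Omega(Y-X)$, the point $(G,H)$ is critical if and only if

$$
RH=AG,\qquad R^TG=BH. \tag{4}
$$

It is *second-order critical* if, in addition, $\nabla^2f(G,H)\succeq0$.

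**Definition 3.1.** Problem (1) is *exact at rank $k$* if every second-order critical point satisfies $f(G,H)=\min\Phi$.

Each such point is then a global minimizer of (1), and its product solves (2).

**Zolotarev numbers.** Two intervals $\mathcal I_1=[x_1,x_2]$ and $\mathcal I_2=[y_1,y_2]$ with $y_2<x_1$ have cross-ratio

$$
\chi=\frac{(x_1-y_1)(x_2-y_2)}{(x_1-y_2)(x_2-y_1)}\ge1 .
$$

For an integer $j\ge1$, set $z_j(1)=0$, and for $\chi>1$ define $z_j(\chi)\in(0,1)$ by

$$
\omega(\chi)\,\omega\big(z_j(\chi)^{-2}\big)=2j. \tag{5}
$$

The function $z_j$ is strictly increasing, and for $\tau\ge1$,

$$
z_j(\chi)\le\tau^{-1/2}\iff\omega(\chi)\omega(\tau)\le2j . \tag{6}
$$

The same equivalence holds with strict inequalities. We use two known results [2, Theorem 2.1 and Section 3].

**(Z1)** If $T_1,T_2$ are symmetric with spectra in $\mathcal I_1,\mathcal I_2$ and $\operatorname{rank}(T_1C-CT_2)\le r$, then $\sigma_{jr+1}(C)\le z_j(\chi)\|C\|$.

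**(Z2)** For $0<x_1\le x_2$, there are $s_1,\dots,s_j>0$ such that

$$
\max_{x\in[x_1,x_2]}\prod_{i=1}^j\Big(\frac{x-s_i}{x+s_i}\Big)^2\le4\exp\Big(-\frac{\pi^2j}{\log(4x_2/x_1)}\Big).
$$

Zolotarev's formula is usually stated for $[1,\beta]$ and $[-\beta,-1]$ as $\mu(z_j)\mu(1/\beta)=\pi^2j$, where $\mu(t)=\frac\pi2\omega(t^{-2})$ is the Grötzsch function. Formula (5) follows from Möbius invariance and Landen's identity $\mu(2\sqrt t/(1+t))=\mu(t)/2$.

## 4 Critical points on the product space $\mathbb R^{m\times k}\times\mathbb R^{n\times k}$

At a critical point, let $\ell$ be the number of singular values of $\widetilde R$ that are at least one. We first show that the problem is exact if $\ell\le k$ at every critical point. We then compress (4) to an equation of order $\ell$, and show that this equation has no solution when $\ell$ is large.

### 4.1 Reduction to a matrix equation

Collect these $\ell$ singular values in a diagonal matrix $D\succeq I_\ell$, with orthonormal singular vectors $U,V$, so that $\widetilde RV=UD$. By (4), $\widetilde R$ maps $B^{1/2}H$ to $A^{1/2}G$, and $\widetilde R^T$ maps it back. The columns of $B^{1/2}H$ therefore lie in the right singular space for the singular value one. Hence there is $F\in\mathbb R^{\ell\times k}$ with

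$$
A^{1/2}G=UF,\qquad B^{1/2}H=VF,\qquad DF=F. \tag{7}
$$

**Lemma 4.1** (Certificate). *If a critical point has $\|\widetilde R\|\le1$, then $f(G,H)=\min\Phi$ and $\langle R,X\rangle=\|X\|_{A,B}$. Every second-order critical point with $\ell\le k$ has $\|\widetilde R\|\le1$.*

*Proof.* By (4), $\langle R,X\rangle=\operatorname{Tr}(G^TAG)=\operatorname{Tr}(H^TBH)$, which is the penalty in $f$. Suppose $\|\widetilde R\|\le1$. Convexity of the loss gives, for every $X'$,

$$
\Phi(X')\ge\tfrac1{2\rho}\|P_\Omega(X-Y)\|_F^2-\langle R,X'-X\rangle+\|X'\|_{A,B}\ge f(G,H)\ge\Phi(X).
$$

This proves the first claim.

If $\|\widetilde R\|>1$, then $D\ne I$, so (7) gives $\operatorname{rank}F<\ell\le k$. Choose a unit vector $w$ with $Gw=0$ and $Hw=0$. Let $(u,v)$ be a top singular pair of $\widetilde R$. Then

$$
f\big(G+tA^{-1/2}uw^T,\ H+tB^{-1/2}vw^T\big)=f(G,H)+t^2(1-\|\widetilde R\|)+O(t^4),
$$

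so the point is not second-order critical. □

**Lemma 4.2** (Compression). *Suppose that a critical point satisfies*

$$
R=M+Z-X,\qquad \operatorname{rank}M\le r,\qquad\|\widetilde Z\|\le\theta. \tag{8}
$$

*Then there are $\ell\times\ell$ matrices with*

$$
I+P\Sigma Q=M_0+Z_0,\qquad\operatorname{rank}M_0\le r,\qquad\|Z_0\|\le\theta, \tag{9}
$$

*where $P,\Sigma,Q$ are symmetric, $\kappa_{\rm r}^{-1}I\preceq P\preceq I$, $\kappa_{\rm c}^{-1}I\preceq Q\preceq I$ and $\Sigma\succeq0$.*

*Proof.* Set $P_0=U^T\Theta_{\rm r}^{-1}U$, $Q_0=V^T\Theta_{\rm c}^{-1}V$ and $\Sigma=(\rho/\alpha)^2FF^T$. By (7), $U^T\widetilde XV=P_0\Sigma Q_0$. Thus (8) gives

$$
D+P_0\Sigma Q_0=U^T(\widetilde M+\widetilde Z)V.
$$

Multiply on both sides by the contraction $D^{-1/2}$, and define

$$
P=D^{-1/2}P_0D^{-1/2}+I-D^{-1},\qquad Q=D^{-1/2}Q_0D^{-1/2}+I-D^{-1}.
$$

Since $D\Sigma=\Sigma$, we have $P\Sigma Q=D^{-1/2}P_0\Sigma Q_0D^{-1/2}$. The bounds $\kappa_{\rm r}^{-1}I\preceq P_0\preceq I$ pass to $P$ because $I-D^{-1}\succeq0$. The same holds for $Q$. □

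### 4.2 Rank bounds

Under (8), let $S=Q^{1/2}\Sigma Q^{1/2}\succeq0$. The first bound uses the fact that $Q^{-1/2}$ solves a Sylvester equation. Its singular values must therefore decay, although their ratios are at most $\sqrt{\kappa_{\rm c}}$.

**Lemma 4.3** (Sharp bound). *If (8) holds with $\theta=0$, then $\ell\le k^\star$. There is $\theta_0=\theta_0(\kappa_{\rm r},\kappa_{\rm c})>0$ such that (8) with $\theta\le\theta_0$ implies*

$$
\ell\le k_1:=r\big(\lfloor\omega(\kappa_{\rm r})\omega(\kappa_{\rm c})/2\rfloor+1\big).
$$

*Proof.* Set $C=Q^{-1/2}$. Multiplying (9) by $P^{-1}$ on the left and by $C$ on the right gives

$$
P^{-1}C+CS=P^{-1}M_0C+P^{-1}Z_0C .
$$

The matrix $C_1=\int_0^\infty e^{-tP^{-1}}P^{-1}Z_0Ce^{-tS}\,dt$ solves $P^{-1}C_1+C_1S=P^{-1}Z_0C$, and $\|C_1\|\le\kappa_{\rm r}\theta\|C\|$.

Apply (Z1) to $C-C_1$ with $\mathcal I_1=[1,\kappa_{\rm r}]$ and $\mathcal I_2=[-s,0]$, where $s=1+\|S\|$. The cross-ratio is $\chi=\kappa_{\rm r}(1+s)/(\kappa_{\rm r}+s)\le\kappa_{\rm r}$. If $\ell>jr$, we obtain

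$$
\kappa_{\rm c}^{-1/2}\le\frac{\sigma_{jr+1}(C)}{\|C\|}\le z_j(\chi)+2\kappa_{\rm r}\theta . \tag{10}
$$

For $\theta=0$, take $j=J(\kappa_{\rm r},\kappa_{\rm c})$. If $\kappa_{\rm r}>1$, then $\chi<\kappa_{\rm r}$, and (6) gives $z_j(\chi)<z_j(\kappa_{\rm r})\le\kappa_{\rm c}^{-1/2}$. If $\kappa_{\rm r}=1$, then $z_j(\chi)=0$. Both cases contradict (10).

For the second claim, take $j=k_1/r$. By the strict form of (6), $\theta_0=(\kappa_{\rm c}^{-1/2}-z_j(\kappa_{\rm r}))/(3\kappa_{\rm r})$ is positive. Inequality (10) fails for $\theta\le\theta_0$. □

The tolerance $\theta_0$ deteriorates with the condition numbers. The next bound allows a constant tolerance, because the perturbation enters a Lyapunov inequality with a favorable sign.

**Lemma 4.4** (Robust bound). *If (8) holds with $\theta\le1/2$, then*

$$
\ell\le k_2:=r\big(3+\lfloor\pi^{-2}\log^2(12\kappa_{\rm r}\kappa_{\rm c})\rfloor\big).
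$$

*Proof.* Let $\kappa=\kappa_{\rm r}\kappa_{\rm c}$ and $j=k_2/r-2$, and suppose that $\ell>(j+2)r$. The matrix $T=Q^{-1/2}PQ^{-1/2}$ has spectrum in $[1/\kappa_{\rm r},\kappa_{\rm c}]$. By (9),

$$
TS=Q^{-1/2}\big(M_0-(I-Z_0)\big)Q^{-1/2}.
$$

The symmetric part of $I-Z_0$ is positive definite. The symmetric part of $M_0$ has at most $r$ positive eigenvalues, since its quadratic form vanishes on $\ker M_0$. Hence $TS+ST\preceq\Gamma$ for some $\Gamma\succeq0$ of rank at most $r$.

For $s>0$, set $T_s=(T-sI)(T+sI)^{-1}$. Then

$$
S-T_sST_s=2s(T+sI)^{-1}(TS+ST)(T+sI)^{-1}\preceq2s(T+sI)^{-1}\Gamma(T+sI)^{-1}.
$$

Iterating with the shifts from (Z2) gives $S\preceq\Pi S\Pi+\Gamma'$, where $\Pi=T_{s_1}\cdots T_{s_j}$ and $\Gamma'\succeq0$ has rank at most $jr$. By Weyl's inequality,

$$
\sigma_{jr+r+1}(S)\le4e^{-\pi^2j/\log(4\kappa)}\,\sigma_{r+1}(S). \tag{11}
$$

On the other hand, (9) shows that $S$ differs from $-Q^{1/2}P^{-1}(I-Z_0)Q^{-1/2}$ by a matrix of rank at most $r$. Therefore

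$$
\sigma_{r+1}(S)\le\tfrac32\kappa_{\rm r}\sqrt{\kappa_{\rm c}},\qquad\sigma_{\ell-r}(S)\ge\frac1{2\sqrt{\kappa_{\rm c}}}.
$$

Since $\ell-r\ge jr+r+1$, inequality (11) yields $\pi^2j\le\log(4\kappa)\log(12\kappa)$. This contradicts the choice of $j$. □

**Theorem 4.5.** *Suppose that all entries are observed and $\operatorname{rank}Y\le r$. For all graphs and all $\alpha>0$, every critical point of (1) has $\operatorname{rank}(GH^T)\le k^\star$. Problem (1) is exact at every rank $k\ge k^\star$.*

*Proof.* Equation (8) holds with $M=Y$ and $Z=0$. Lemma 4.3 gives $\ell\le k^\star$. Now apply (7) and Lemma 4.1. □

## 5 Landscape and convergence analysis under sampling

Let $Y$ have independent entries with $|Y_{ij}|\le b$ and $\mathbb EY=M^\star$. Deterministic $Y$ is allowed. Each index belongs to $\Omega$ with probability $\rho$, independently of the other indices and of $Y$. Define

$$
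N=\rho mn,\qquad\bar\alpha=\frac{\alpha}{\rho\sqrt{mn}},\qquad d=\max\Big\{m\max_i(\Theta_{\rm r}^{-1})_{ii},\ n\max_j(\Theta_{\rm c}^{-1})_{jj}\Big\}.
$$

Thus $N$ is the expected sample size, and $\bar\alpha$ is the regularization level in the units of the entries. We assume $\bar\alpha\le b$, enlarging $b$ if necessary. The effective dimension $d$ lies between $1$ and $\max(m,n)$.

We will treat the sampling error as the perturbation $Z$ in (8). This error depends on $X$, so we need control of the factors at every critical point. The Laplacian structure provides it: $\Theta_{\rm r}^{-1}$ and $\Theta_{\rm c}^{-1}$ have nonnegative entries and unit row sums.

**Lemma 5.1** (Bounds on the factors). *Let $c_i$ be the number of observed entries in row $i$, and suppose that $\Theta_{\rm r}^{-1}c\le2\rho n\mathbf 1$ entrywise. Then every critical point satisfies*

$$
\|\Theta_{\rm r}^{1/2}\operatorname{diag}(u)G\|_F^2\le\frac{3b^2\rho n}{2\alpha}\,u^T\Theta_{\rm r}u\qquad\text{for all }u\in\mathbb R^m. \tag{12}
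$$

*The corresponding statement holds for $H$, with rows and columns exchanged.*

*Proof.* Write $\Theta=\Theta_{\rm r}=I+L$, and let $g_i$ be the $i$th row of $G$. Taking the inner product of row $i$ of (4) with $g_i$ gives

$$
\alpha\langle g_i,(\Theta G)_i\rangle=\sum_{j:(i,j)\in\Omega}(Y_{ij}-X_{ij})X_{ij}\le\frac{b^2c_i}4 . \tag{13}
$$

Let $p_i=|g_i|^2$. Since $\langle g_i,g_i-g_{i'}\rangle\ge(p_i-p_{i'})/2$, we have $\langle g_i,(\Theta G)_i\rangle\ge(\Theta p)_i/2$. Hence $\Theta p\le b^2c/(2\alpha)$. Applying the nonnegative matrix $\Theta^{-1}$ gives

$$
\max_i|g_i|^2\le b^2\rho n/\alpha . \tag{14}
$$

Expanding edge by edge gives the identity

$$
\|\Theta^{1/2}\operatorname{diag}(u)G\|_F^2=\sum_iu_i^2\langle g_i,(\Theta G)_i\rangle+\sum_{i<i'}W_{ii'}(u_i-u_{i'})^2\langle g_i,g_{i'}\rangle .
$$

The nonnegative matrix $\Theta^{-1}\operatorname{diag}(c)$ has row sums, and hence spectral radius, at most $2\rho n$. Thus $\operatorname{diag}(c)\preceq2\rho n\Theta$. By (13), the first sum is at most $b^2\rho n\,u^T\Theta u/(2\alpha)$. By (14), the second is at most $b^2\rho n\,u^TLu/\alpha$. □

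**Proposition 5.2.** *Let $0<\theta\le1/4$, and suppose that*

$$
N\ge\Big(\frac{15}{2\theta}\Big)^2\Big(\frac b{\bar\alpha}\Big)^4d\log(m+n).
$$

*With probability at least $1-3(m+n)^{-2}$, simultaneously for all $k$ and all critical points, the matrix $Z=R-(M^\star-X)$ satisfies $\|\widetilde Z\|\le\theta$.*

*Proof.* Let $\nu=\sqrt{d\log(m+n)/N}$, so that $\nu\le1/30$. Set

$$
E_1=\rho^{-1}P_\Omega Y-M^\star,\qquad E_2=\rho^{-1}P_\Omega(\mathbf 1\mathbf 1^T)-\mathbf 1\mathbf 1^T.
$$

Then $Z=E_1-E_2\circ X$, where $\circ$ is the entrywise product.

The matrix $\Theta_{\rm r}^{-1/2}E_1\Theta_{\rm c}^{-1/2}$ is the sum of the independent centered matrices $(E_1)_{ij}\Theta_{\rm r}^{-1/2}e_ie_j^T\Theta_{\rm c}^{-1/2}$. Each has norm at most $\Lambda=2bd/(\rho\sqrt{mn})$. Both variance matrices have norm at most $\Upsilon=b^2d/\rho$, because $\operatorname{Var}(E_1)_{ij}\le b^2/\rho$ and each $\Theta^{-1}$ has norm one and trace at most $d$.

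The matrix Bernstein inequality [23, Theorem 1.6] bounds the norm of the sum by $\sqrt{2\Upsilon x}+2\Lambda x/3$, except with probability $(m+n)e^{-x}$. Take $x=3\log(m+n)$, and treat $E_2$ in the same way. Since $\sqrt6\nu+4\nu^2\le3\nu$,

$$
\|\Theta_{\rm r}^{-1/2}E_1\Theta_{\rm c}^{-1/2}\|\le3b\nu\sqrt{mn},\qquad\|\Theta_{\rm r}^{-1/2}E_2\Theta_{\rm c}^{-1/2}\|\le3\nu\sqrt{mn}, \tag{15}
$$

except with probability $2(m+n)^{-2}$.

Each $(\Theta_{\rm r}^{-1}c)_i$ has mean $\rho n$ and is a sum of independent variables in $[0,d/m]$. By Chernoff's bound, it exceeds $2\rho n$ with probability at most $e^{-N/(3d)}$. The hypothesis of Lemma 5.1 therefore holds for both rows and columns, except with probability $(m+n)^{-2}$.

On these events, take any critical point and vectors with $u^T\Theta_{\rm r}u=v^T\Theta_{\rm c}v=1$. By (12), (15) and the Cauchy–Schwarz inequality,

$$
|u^T(E_2\circ X)v|=\big|\operatorname{Tr}\big(G^T\operatorname{diag}(u)E_2\operatorname{diag}(v)H\big)\big|\le3\nu\sqrt{mn}\cdot\frac{3b^2}{2\bar\alpha}.
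$$

Since $\alpha/\rho=\bar\alpha\sqrt{mn}$, we conclude that

$$
\|\widetilde Z\|\le3\nu\frac b{\bar\alpha}+\frac92\nu\frac{b^2}{\bar\alpha^2}\le\frac{15}2\nu\frac{b^2}{\bar\alpha^2}\le\theta.\qquad\square
$$

**Theorem 5.3.** *Suppose that*

$$
N\ge c_0\,(b/\bar\alpha)^4\,d\log(m+n) \tag{16}
$$

*and that one of the following holds.*

*(a) $\operatorname{rank}M^\star\le r$, the constant $c_0$ is sufficiently large in terms of $\kappa_{\rm r},\kappa_{\rm c}$ only, and*

$$
k\ge k_1=r\big(\lfloor\omega(\kappa_{\rm r})\omega(\kappa_{\rm c})/2\rfloor+1\big).
$$

*(b) $\sigma_{r+1}(\Theta_{\rm r}^{-1/2}M^\star\Theta_{\rm c}^{-1/2})\le\alpha/(4\rho)$, $c_0=900$, and*

$$
k\ge k_2=r\big(3+\lfloor\pi^{-2}\log^2(12\kappa_{\rm r}\kappa_{\rm c})\rfloor\big).
$$

*Then, with probability at least $1-3(m+n)^{-2}$, problem (1) is exact at rank $k$, and every second-order critical point satisfies*

$$
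\frac{\|GH^T-M^\star\|_F^2}{mn}\le\frac{5\bar\alpha}4\cdot\frac{\|\Theta_{\rm r}^{1/2}M^\star\Theta_{\rm c}^{1/2}\|_*}{\sqrt{mn}}. \tag{17}
$$

*Proof.* In case (a), use Proposition 5.2 with $\theta=\min(\theta_0,1/4)$. Lemma 4.3 gives $\ell\le k_1$ at every critical point.

In case (b), use Proposition 5.2 with $\theta=1/4$. Write $M^\star=M+M'$, with $\operatorname{rank}M\le r$ and $\|\widetilde{M'}\|\le1/4$. Then (8) holds with perturbation $Z+M'$ and tolerance $1/2$. Lemma 4.4 gives $\ell\le k_2$.

In both cases, Lemma 4.1 gives exactness. At second-order critical points it also gives $\|\widetilde R\|\le1$ and $\langle R,X\rangle=\|X\|_{A,B}$. Hence

$$
\|M^\star-X\|_F^2=\langle R-Z,M^\star-X\rangle\le\tfrac54\|M^\star\|_{A,B}-\tfrac34\|X\|_{A,B}, \tag{18}
$$

which implies (17). □

Note that $k_1=k^\star$ unless $\omega(\kappa_{\rm r})\omega(\kappa_{\rm c})/2$ is a positive integer. Case (b) covers all matrices of rank at most $r$, as well as approximately low-rank ones. Exactness does not require $M^\star$ to be smooth on the graphs.

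**Example.** Let $m=n$, and let both graphs be paths with edge weights $w^2$, for an integer $1\le w\le n$. Comparing $u_i$ with an average over $w$ consecutive vertices gives $u_i^2\le(2/w)u^T\Theta_{\rm r}u$. Thus $d\le2n/w$, while $\kappa_{\rm r}=\kappa_{\rm c}=1+4w^2$ are valid bounds. At fixed $b/\bar\alpha$, case (b) needs $k=O(r\log^2n)$ and $N=O((n/w)\log n)$. For large $w$, most rows contain no observation.

We now turn to the algorithms. Each of the two metrics in [7], with positive damping parameter, is given by a smooth positive definite operator $\mathcal G(x)$, where $x=(G,H)$. The Riemannian gradient is $\mathcal G(x)^{-1}\nabla f(x)$.

**Corollary 5.4.** *Suppose that (1) is exact at rank $k$, and let $\mathcal S=\{f<f_0\}$ for some $f_0$. For every sufficiently small constant stepsize $s>0$ and almost every initial point in $\mathcal S$, Riemannian gradient descent converges to a global minimizer of (1), whose product solves (2).*

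*Proof.* Since $f$ is coercive, $\mathcal S$ is bounded. For small $s$, the map $\Psi(x)=x-s\mathcal G(x)^{-1}\nabla f(x)$ has invertible derivative on $\mathcal S$. It also satisfies $f(x)-f(\Psi(x))\ge c's\|\nabla f(x)\|_F^2$ there, for some $c'>0$. The iterates thus stay in $\mathcal S$. Bounded sequences with this descent property and steps of size $O(\|\nabla f\|_F)$ converge when $f$ is analytic [1]. The limit is a critical point.

At a non-optimal critical point, exactness gives a negative Hessian eigenvalue. The derivative $I-s\mathcal G^{-1}\nabla^2f$ of $\Psi$ then has an eigenvalue greater than one. For a $C^1$ map with invertible derivative, the initial points that converge to such fixed points form a null set [14]. □

## 6 Worst-case instances

We first work with full observation and arbitrary positive definite $A,B$. Appendix B converts each such instance into an equivalent instance of (1) with the same condition numbers.

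### 6.1 Sharpness of the threshold

**Lemma 6.1.** *Let $\beta>1$, $\tau\ge1$ and $0<s_1<s_2$. Let $\chi$ be the cross-ratio of $[1,\beta]$ and $[-s_2,-s_1]$. For each $1\le p\le J(\chi,\tau)$, there is a $p\times p$ instance with the following properties.*

1. *The spectra of $A$ and $B$ lie in $[1,\beta]$ and $[1,\tau]$, and $\operatorname{rank}Y\le1$.*
2. *There is a critical point with invertible $G,H$ and residual $R=A^{1/2}B^{1/2}$.*
3. *The matrix $H^TH$ is diagonal, with entries in $[s_1,s_2]$ and smallest entry $s_1$.*

*In particular, the unique minimizer of $\Phi$ has rank $p$.*

*Proof.* For $p\ge2$, apply Lemma A.1 with $j=p-1$. It gives diagonal matrices $A,S$, with entries in $[1,\beta]$ and $[s_1,s_2]$, and an invertible $C$ such that $AC+CS$ has rank one. The smallest entry of $S$ is $s_1$. Since $2j<\omega(\chi)\omega(\tau)$, (6) shows that $C$ has condition number at most $\sqrt\tau$. Scale $C$ so that $\sigma_p(C)=1$. For $p=1$, take $A=C=1$ and $S=s_1$.

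Set

$$
B=CC^T,\quad G=A^{-1/2}CS^{1/2},\quad H=B^{-1/2}CS^{1/2},\quad Y=GH^T+A^{1/2}B^{1/2}.
$$

Then $Y=A^{-1/2}(CS+AC)C^TB^{-1/2}$ has rank one. Direct substitution gives (4) and $H^TH=S$. Since $\widetilde R=I$, Lemma 4.1 shows that $GH^T$ minimizes the strictly convex function $\Phi$. □

**Theorem 6.2.** *For every $r\ge1$ and $\kappa_{\rm r},\kappa_{\rm c}\ge1$, there is a fully observed instance of (1) with $\operatorname{rank}Y\le r$ for which the unique solution of (2) has rank $k^\star$. This instance is not exact at any rank $k<k^\star$.*

*Proof.* Let $p=J(\kappa_{\rm r},\kappa_{\rm c})$. If $p=1$, use the scalar instance above. Otherwise, apply Lemma 6.1 with $\beta=\kappa_{\rm r}$, $\tau=\kappa_{\rm c}$, $s_1=\delta$ and $s_2=1/\delta$. As $\delta\to0$, the cross-ratio tends to $\kappa_{\rm r}$. The strict inequality $2(p-1)<\omega(\chi)\omega(\kappa_{\rm c})$ therefore holds for small $\delta$, as required. The direct sum of $r$ copies has a critical point of rank $rp$ with $\widetilde R=I$. □

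**Proposition 6.3.** *Fix $r,\kappa_{\rm r},\kappa_{\rm c}$. There are constants $b,\bar\alpha,c_1$ and instances of arbitrarily large size, with $\operatorname{rank}M^\star\le r$, that have the following property. Whenever $N\ge c_1d\log(m+n)$, every solution of (2) has rank at least $k^\star$ with probability at least $1-3(m+n)^{-2}$.*

*Proof.* Let $Y_1,X_1,\alpha_1$ be the data, solution and parameter from Theorem 6.2. For an integer $t$, take $t$ disjoint copies of each graph, $Y=M^\star=Y_1\otimes\mathbf 1_t\mathbf 1_t^T$, and $\alpha=\rho t\alpha_1$. Then $b$, $\bar\alpha$ and the condition numbers do not depend on $t$ or $\rho$.

The fully observed problem with the same $A,B$ has solution $X_0=X_1\otimes\mathbf 1_t\mathbf 1_t^T$. Indeed, the replicated factors satisfy (4), and the residual $R_0=M^\star-X_0$ has $\|\widetilde R_0\|=1$. Also $\sigma_{k^\star}(X_0)=t\sigma_{k^\star}(X_1)$ and $\|M^\star\|_{A,B}=c_2t^2$ for a constant $c_2$.

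Any solution $X$ of the sampled problem comes from a global minimizer of $f$ with $k=n$. By Lemma 4.1, $R$ and $R_0$ are subgradients of $\|\cdot\|_{A,B}$ at $X$ and $X_0$, so $\langle R-R_0,X-X_0\rangle\ge0$. On the event of Proposition 5.2, this gives

$$
\|X-X_0\|_F^2\le\langle Z,X-X_0\rangle\le\theta\big(\|X\|_{A,B}+\|X_0\|_{A,B}\big)\le4\theta c_2t^2 .
$$

The last step uses (18), which also applies to $X_0$. Choose $\theta\le1/4$ with $4\theta c_2<\sigma_{k^\star}(X_1)^2$. Then $\sigma_{k^\star}(X)>0$. □

In particular, when $\kappa_{\rm r}=\kappa_{\rm c}\to\infty$, the rank $k_2$ in Theorem 5.3(b) is within a factor $8+o(1)$ of the best possible.

### 6.2 Spurious local minimizers

Failure of exactness could mean only that the convex solution does not fit into $k$ columns. The next theorem shows that local methods can also miss the global minimum of (1) itself.

**Theorem 6.4.** *Let $r\ge2$. There are fully observed instances with $\operatorname{rank}Y\le r$ as follows.*

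*(a) If $\kappa_{\rm r}\ge64$, $\kappa_{\rm c}\ge4$ and $1\le k\le(r-1)J(\kappa_{\rm r}/64,\kappa_{\rm c}/4)$, some instance has a non-global local minimizer.*

*(b) Let $0<\varepsilon<1/4$, and let $\kappa_{\rm r}=\kappa_{\rm c}=\kappa$ be sufficiently large in terms of $r$ and $\varepsilon$. If $1\le k\le(r-1)(\log\kappa)^2/200$, some instance has a local minimizer with*

$$
\|GH^T-Y\|_F^2\ge(1-\varepsilon)\|Y\|_F^2,
$$

*while all its global minimizers have $\|GH^T-Y\|_F^2\le3\varepsilon\|Y\|_F^2$.*

*Proof.* Use Lemma 6.1 with $s_1=1$ and $s_2=\beta\ge4$, so that $\chi=(1+\beta)^2/(4\beta)\ge\beta/4$. For any $k\le(r-1)J(\beta/4,\tau)$, a direct sum of at most $r-1$ such instances gives a $k\times k$ instance $(A_1,B_1,Y_1)$. Its objective $f_1$ has a global minimizer $(G_1,H_1)$ with

$$
I\preceq H_1^TH_1\preceq\beta I,\qquad G_1^TG_1\preceq G_1^TA_1G_1=H_1^TB_1H_1\preceq\tau H_1^TH_1. \tag{19}
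$$

For $y>0$, add one row and one column:

$$
Y=y\oplus Y_1,\qquad A=\varepsilon^2\oplus A_1,\qquad B=y^2\oplus B_1 .
$$

Let $x_0$ be obtained by adding a zero first row to $G_1$ and to $H_1$. Consider a nearby point with first rows $g^T,h^T$ and remaining blocks $G',H'$. Its objective is

$$
f_1(G',H')+\tfrac12\Big[(g^Th-y)^2+|H'g|^2+|G'h|^2+\varepsilon^2|g|^2+y^2|h|^2\Big].
$$

Near $x_0$, we have $\sigma_k(H')^2\ge1-\varepsilon^2$. The objective is then at least

$$
f_1(G_1,H_1)+\tfrac12y^2+\tfrac12(|g|-y|h|)^2\ge f(x_0).
$$

Thus $x_0$ is a local minimizer for every $y$.

(a) Take $\varepsilon=1/4$, $\beta=\kappa_{\rm r}/16$, $\tau=\kappa_{\rm c}/4$ and $y=2\sqrt\tau$. The condition numbers of $A,B$ are at most $\kappa_{\rm r},\kappa_{\rm c}$. Some column $i$ has $|H_1e_i|=1$. By (4) and (19), setting this column to zero in both factors raises the objective by $\frac12|G_1e_i|^2|H_1e_i|^2\le\tau/2$. Using the freed column optimally for the new diagonal entry lowers the objective by $\frac12(y-\varepsilon y)^2=9\tau/8$. Hence $x_0$ is not a global minimizer.

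(b) Take $y^2=\kappa$ and $\beta=\tau=(\varepsilon^2\kappa/(4r))^{1/3}$. Both condition numbers are at most $\kappa$. Moreover $J(\beta/4,\beta)\sim(\log\kappa)^2/(18\pi^2)$, which covers the stated range of $k$ for large $\kappa$.

By (19) and property 2 of Lemma 6.1, each rank-one block of $Y_1$ has norm at most $\beta\sqrt\tau+\sqrt{\beta\tau}\le2\beta^{3/2}$. Hence $\|Y_1\|_F\le\varepsilon y$. The squared error at $x_0$ is at least $y^2\ge(1-\varepsilon)\|Y\|_F^2$.

On the other hand, a single column can fit the entry $y$ exactly with penalty $\varepsilon y^2$. Therefore $\min f\le\varepsilon y^2+\frac12\varepsilon^2y^2$. Every global minimizer has squared error at most $2\min f\le3\varepsilon\|Y\|_F^2$. □

## 7 Conclusion

Graph regularization changes the rank at which factorized matrix completion becomes exact. In the worst case, the rank $r$ must be multiplied by $J(\kappa_{\rm r},\kappa_{\rm c})$. This factor equals one when only one graph is used, and it grows as a product of two logarithms otherwise. A modest overestimate of the rank therefore removes all spurious second-order critical points.

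Several questions remain. We do not know whether the exponent four in (16) is necessary. For the linearized loss $\frac12\|GH^T-\rho^{-1}P_\Omega Y\|_F^2$ of [12], the term $E_2\circ X$ is absent, and the same proof gives exponent two. Our sampling theorem does not cover the limit $\alpha\to0$ at fixed sample size. Corollary 5.4 concerns constant stepsizes and does not cover the exact line search used in [7].

## Appendix A Extremal Cauchy matrices

The following lemma shows that (Z1) is attained. It rests on classical elliptic function identities, and we include a proof for completeness.

**Lemma A.1.** *Let $\mathcal I_1,\mathcal I_2$ be disjoint compact intervals with cross-ratio $\chi>1$, and let $j\ge1$. There are $x_0,\dots,x_j\in\mathcal I_1$, $y_0,\dots,y_j\in\mathcal I_2$ and a matrix $C$ of order $j+1$ such that $\operatorname{diag}(x)C-C\operatorname{diag}(y)$ has rank one and $C$ has condition number at most $1/z_j(\chi)$. The $y_l$ include both endpoints of $\mathcal I_2$.*

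*Proof.* For a modulus $\eta\in(0,1)$, write $K=K(\eta)$ and $K'=K(\sqrt{1-\eta^2})$. On the real line, the Jacobi function $\operatorname{dn}$ is even, has period $2K$ and takes values in $[\sqrt{1-\eta^2},1]$. It satisfies [18]

$$
\operatorname{dn}u=\frac\pi{2K}\sum_{q\in\mathbb Z}\operatorname{sech}\Big(\frac{\pi qK'}K\Big)e^{\mathrm i\pi qu/K}=\frac\pi{2K'}\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(u+2lK)}{2K'}, \tag{20}
$$

$$
\operatorname{dn}(u-v)+\operatorname{dn}(u+v)=\frac{2\operatorname{dn}u\operatorname{dn}v}{1-\eta^2\operatorname{sn}^2u\operatorname{sn}^2v}. \tag{21}
$$

The two series in (20) are related by Poisson summation.

Choose $\eta^2=1-1/\chi$, so that $K/K'=\omega(\chi)$, and put $u_i=iK/j$. Consider the symmetric circulant matrix $T_{il}=\operatorname{dn}(u_i-u_l)$, indexed by $\mathbb Z/2j\mathbb Z$. By the first series in (20), its eigenvalues are, up to a common positive factor,

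$$
\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(q+2jl)}{\omega(\chi)},\qquad q=0,\dots,2j-1 .
$$

Now take the modulus $\eta_1$ with $\eta_1^2=1-z_j(\chi)^2$. By (5), its complete integrals satisfy $K_1/K_1'=2j/\omega(\chi)$. The second series in (20) shows that the sums above are a common positive multiple of $\operatorname{dn}(qK_1/j;\eta_1)\in[z_j(\chi),1]$. Thus $T$ is positive definite, with condition number at most $1/z_j(\chi)$.

Let $C$ be the compression of $T$ to the normalized vectors $e_i+e_{-i}$, $0\le i\le j$. It obeys the same bound. Put $t_i=\operatorname{sn}^2u_i\in[0,1]$, so that $t_0=0$ and $t_j=1$. By (21),

$$
C_{il}=\frac{\xi_i\xi_l}{1-\eta^2t_it_l}\qquad\text{for some }\xi_i>0 .
$$

The intervals $[0,\eta^2]$ and $[1,\infty]$ have cross-ratio $\chi$. A real Möbius map $\varphi(z)=(a_1z+a_2)/(a_3z+a_4)$ therefore takes them onto $\mathcal I_1$ and $\mathcal I_2$. Set $x_i=\varphi(\eta^2t_i)$ and $y_l=\varphi(1/t_l)$. Then

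$$
x_i-y_l=\frac{(a_2a_3-a_1a_4)(1-\eta^2t_it_l)}{(a_3\eta^2t_i+a_4)(a_3+a_4t_l)} .
$$

Hence $(x_i-y_l)C_{il}$ is a function of $i$ times a function of $l$. □

## Appendix B Graphs with prescribed spectra

Let $A,B$ be positive definite. Replacing $(A,B,G,H)$ by $(tA,B/t,G/\sqrt t,\sqrt tH)$ preserves $f$, the product $GH^T$ and the condition numbers. We may therefore assume that $A$ and $B$ have the same smallest eigenvalue $\alpha$.

Let $0=\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $A/\alpha-I$. Let $\Pi_j$ be the $m\times m$ Laplacian of the complete graph on the vertices $1,\dots,j$, with edge weights $1/j$. The $\Pi_j$ are orthogonal projectors of rank $j-1$ with nested ranges. Hence

$$
L_{\rm r}=\sum_{j=2}^m(\lambda_{m-j+2}-\lambda_{m-j+1})\Pi_j
$$

is a graph Laplacian with eigenvalues $\lambda_1,\dots,\lambda_m$. It follows that $A$ is orthogonally similar to $\alpha(I+L_{\rm r})$. The same construction applies to $B$. Under full observation, applying these orthogonal changes of basis to $Y,G,H$ preserves objective values, ranks and Frobenius errors.
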